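# Bayesian inference for stable Lévy driven stochastic differential equations with rounded high-frequency data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a scalar stochastic differential equation driven by a symmetric stable process of unknown index $\beta\in(1,2)$. It is observed at $N$ equidistant times in a fixed interval, and every observation is rounded to a multiple of a tick $\rho$. For smooth, identifiable coefficients and any $\rho=O(1/\log N)$, we prove a Bernstein–von Mises theorem for the exact posterior, together with local asymptotic mixed normality along subsequences. This determines the optimal rates. When the tick exceeds a typical increment, they are $\rho^{\beta/2-1}$ for the drift, $\rho^{-\beta/2}$ for the scale (with a possible logarithmic loss for its overall level), and $(N^{1-1/\beta}/\rho)^{1/2}$ for the index. For a fixed tick, neither drift nor scale can be estimated consistently. The index can still be estimated at the optimal rate $N^{(1-1/\beta)/2}$ when the number of recorded changes is of order $N^{1-1/\beta}$.

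## 1 Introduction

Stochastic differential equations (SDE) with stable noise are a common model for heavy-tailed high-frequency data. Jasra, Kamatani and Masuda [10] proved a Bernstein–von Mises theorem for a quasi-posterior in this model, with known index $\beta$, and applied it to intraday IBM prices. Prices, like all digitized signals, are recorded on a grid. An increment over a time step $h$ has size $h^{1/\beta}$, so at a high enough frequency most recorded increments are zero. Rounding is then no longer a small perturbation of the likelihood.

For unrounded observations there is an extensive asymptotic theory; see [14, 4, 6, 5] and, more recently, [2, 11]. Rounding has mainly been studied for Brownian models. Jacod [9] and Delattre and Jacod [7] proved limit theorems for functionals of rounded increments, and Rosenbaum [16] estimated integrated volatility with error $\rho\vee N^{-1/2}$. We know of no likelihood theory or optimal rates for rounded stable processes, even with constant coefficients.

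The main difficulty is that the unrounded sample can hold polynomially more information than the rounded one. Moreover, the observation map is discontinuous, so it provides no smoothing. Our contributions are as follows.

- For $\beta\in(1,2)$, smooth identifiable coefficients and any tick $\rho=O(1/\log N)$, we prove a Bernstein–von Mises theorem jointly for drift, scale and index. It holds for the exact posterior and for the rounded version of the quasi-posterior of [10].
- For a fixed tick, we show that drift and scale cannot be estimated consistently. An explicit estimator attains the optimal rate for the index on samples with order $N^{1-1/\beta}$ recorded changes.

The resulting rates are below. The overall level of the scale may lose a logarithm, as described after Theorem 2.1.

| | $\rho\lesssim h^{1/\beta}$ | $h^{1/\beta}\lesssim\rho\lesssim1/\log N$ | $\rho$ fixed |
|---|---|---|---|
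| drift | $N^{1/\beta-1/2}$ | $\rho^{\beta/2-1}$ | not estimable |
| scale | $N^{1/2}$ | $\rho^{-\beta/2}$ | not estimable |
| index | $N^{1/2}$ | $(N^{1-1/\beta}/\rho)^{1/2}$ | $N^{(1-1/\beta)/2}$ |

Thus coarse rounding makes the index easier to estimate than the scale. The process makes about $\rho^{-\beta}$ moves of the size of a tick, and these carry the information on drift and scale. While the process is near a rounding threshold, the record also flickers between two values, about $N^{1-1/\beta}/\rho$ times in total. A dilation about the threshold leaves this flicker unchanged, but its pattern depends on $\beta$.

The proof turns this observation into a data augmentation whose information has the same order as that of the rounded data. It starts from the variance mixture used in [10]. In the terminology of [15], large increments are centred and small ones are non-centred, where size is measured against the distance to the nearest threshold. We then integrate out the latent variables using the missing information principle [13] and conditional mixing, as is done for hidden Markov models [3].

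Section 2 describes the model and states the Bernstein–von Mises theorem. Section 3 treats a fixed tick. The proofs are in the appendices.

## 2 Rounded stable SDEs, model and posterior

### 2.1 Setup

Let $X$ solve
$$dX_t=a(X_t,\alpha)\,dt+c(X_{t-},\gamma)\,dJ_t,\qquad \mathbb Ee^{iuJ_1}=e^{-|u|^\beta},$$
where the Lévy process $J$ is independent of $X_0$, and the law of $X_0$ is free of the parameter. We write $\phi_\beta$ for the density of $J_1$. The parameter $\theta=(\alpha,\gamma,\beta)$ ranges over a product $\Theta=\Theta_\alpha\times\Theta_\gamma\times\Theta_\beta\subset\mathbb R^p$ of bounded convex open sets, with $\overline\Theta_\beta\subset(1,2)$. The true value is $\theta_0\in\Theta$.

Fix $T>0$ and put $h=T/N$. For a known bounded sequence $\rho=\rho_N>0$, the data $Y^N$ are
$$Y_n=\rho\lfloor X_{nh}/\rho\rfloor,\qquad n=0,\dots,N.$$

**Assumption 1 (Coefficients).** The functions $a$ and $c>0$ are of class $C^4$ on $\mathbb R\times\overline\Theta$, and are Lipschitz in $x$ uniformly in $\theta$. The overall scale is unknown: $c(x,\gamma)=e^{\gamma_1}\bar c(x,\gamma_2,\gamma_3,\dots)$.

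This formula defines $c$ for all $\gamma\in\Theta_\gamma+\mathbb Re_1$, where $e_1$ is the first unit vector.

**Assumption 2 (Identifiability).** Almost surely under $\theta_0$,
$$\inf_{\alpha\ne\alpha_0}\int_0^T\frac{|a(X_t,\alpha)-a(X_t,\alpha_0)|}{|\alpha-\alpha_0|}dt>0,\qquad \inf_{\gamma\ne\gamma_0}\int_0^T\frac{|\log c(X_t,\gamma)-\log c(X_t,\gamma_0)|}{|\gamma-\gamma_0|}dt>0,$$
where $\alpha\in\Theta_\alpha$ and $\gamma\in\Theta_\gamma+\mathbb Re_1$.

By compactness, this amounts to identifiability along the path on the closed parameter sets, together with linear independence of the parameter derivatives at $\theta_0$.

**Assumption 3 (Prior).** The prior has a bounded density $\pi$ on $\Theta$, which is continuous and positive at $\theta_0$.

### 2.2 Posterior and quasi-posterior

Let $P_\theta^N$ be the law of $Y^N$, and let $\mathbb L_N(\theta)$ be the probability it gives to the observed sequence. The exact posterior has density proportional to $\mathbb L_N\pi$.

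Define
$$g_t(x)=t^{-1/\beta}\phi_\beta(t^{-1/\beta}x),\qquad q_t^v(x,y)=\frac1{c(v,\gamma)}\,g_t\Big(\frac{y-x-ta(v,\alpha)}{c(v,\gamma)}\Big),\qquad q_t(x,y)=q_t^x(x,y).$$
The Euler chain has transition density $q_h$. Let $\bar P^N_\theta$ be the law of the rounded Euler chain and $\bar{\mathbb L}_N$ its likelihood. This is the stable quasi-likelihood of [14, 10] integrated over the rounding cells. The quasi-posterior has density proportional to $\bar{\mathbb L}_N\pi$.

### 2.3 Bernstein–von Mises theorem

Put
$$k=\lceil\rho^{\beta_0}/h\rceil,\qquad\delta=kh,\qquad R=k^{1/\beta_0},\qquad\varepsilon=\delta^{1/2},\qquad s=(hR)^{1/2}.$$
Here $\delta\asymp h\vee\rho^{\beta_0}$ is the time needed to observe a move of at least one tick. Define the rate matrix $D_N$ by letting $\theta=\theta_0+D_N^{-1}u$ mean
$$\alpha=\alpha_0+\delta^{1/\beta_0-1/2}u_\alpha,\qquad\gamma=\gamma_0+\varepsilon u_\gamma-\frac{s\log(1/\delta)}{\beta_0^2}u_\beta e_1,\qquad\beta=\beta_0+su_\beta.\tag{2.1}$$
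The off-diagonal term follows Brouste and Masuda [4].

**Theorem 2.1.** *Let Assumptions 1–3 hold and let $\rho=O(1/\log N)$. There are statistics $\Delta_N\in\mathbb R^p$ and symmetric $I_N\in\mathbb R^{p\times p}$, computed from $Y^N$ and $\theta_0$, with the following properties under $\theta_0$.*

1. *For every bounded sequence $u_N$,*
$$\log\frac{\mathbb L_N(\theta_0+D_N^{-1}u_N)}{\mathbb L_N(\theta_0)}=\Delta_N[u_N]-\tfrac12I_N[u_N,u_N]+o_p(1).$$
2. *Every subsequence has a further subsequence along which $I_N\to I$ in probability and $\Delta_N\to I^{1/2}\eta$ stably in law. Here $I$ is $\sigma(X)$-measurable and a.s. positive definite, and $\eta$ is standard normal and independent of $X$. In particular, along the whole sequence, $I_N$ and $I_N^{-1}$ are tight and $I_N^{-1/2}\Delta_N$ is asymptotically standard normal.*
3. *The posterior law $\Pi_N(\cdot\,|Y^N)$ of $u=D_N(\theta-\theta_0)$ satisfies*
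$$\big\|\Pi_N(\cdot\,|Y^N)-N_p(I_N^{-1}\Delta_N,I_N^{-1})\big\|_{\rm TV}\xrightarrow{p}0.$$

*Parts 1 and 3 also hold for $\bar{\mathbb L}_N$ and the quasi-posterior, with the same $\Delta_N$ and $I_N$.*

By the lower bounds for locally asymptotically mixed normal families [12], the rates in (2.1) are optimal. The error for $\gamma_1$ has order $\varepsilon+s\log(1/\delta)$, and $s=\varepsilon R^{(1-\beta_0)/2}$. So the logarithmic cost of not knowing $\beta$, familiar from unrounded data, disappears once $R^{(\beta_0-1)/2}\gtrsim\log(1/\delta)$.

The theorem does not require $\rho/h^{1/\beta_0}$ to converge. We do not give a formula for $I$, and we do not prove that it is the same along all subsequences.

## 3 Large sample properties for a fixed tick

Define
$$C_j=\sum_{i=0}^{N-2}1\{Y_{i+j}\ne Y_i\}\quad(j=1,2),\qquad\hat\beta_N=\frac{\log2}{\log(C_2/C_1)}.$$
Level-crossing counts were used in [8] to estimate the fractal index of Gaussian processes.

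**Theorem 3.1.** *Let Assumption 1 hold, let $\rho$ be fixed, and put $v_N=N^{(1-1/\beta_0)/2}$.*

1. *If $\theta_N\to\theta_0$ and $v_N(\beta_N-\beta_0)\to0$, then $\|P^N_{\theta_N}-P^N_{\theta_0}\|_{\rm TV}\to0$. Consequently, no coordinate of $(\alpha,\gamma)$ has an estimator that is consistent on a neighbourhood of $\theta_0$, even if $\beta$ is known. No estimator of $\beta$ converges faster than $v_N$ locally uniformly.*
2. *For every $\chi>0$, under $\theta_0$, we have $v_N(\hat\beta_N-\beta_0)\,1\{C_1\ge\chi v_N^2\}=O_p(1)$.*

A restriction like that in part 2 is necessary, because the record is constant with probability bounded away from zero. For coefficients bounded as in Appendix A and small $\chi$, Lemma D.1 shows that $\mathbb P(C_1\ge\chi v_N^2)$ is bounded away from zero.

## A Transition densities and localization

Unless stated otherwise, in Appendices A–D we assume that $a$, $c$, $1/c$ and their derivatives are bounded. Constants in $\lesssim$ and $\asymp$ do not depend on $N$, $\theta$ or the starting point. We use the standard estimates
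$$\phi_\beta(x)\asymp(1+|x|)^{-1-\beta},\qquad|\phi_\beta^{(j)}(x)|\lesssim(1+|x|)^{-j}\phi_\beta(x),\qquad|\partial_\beta\phi_\beta(x)|\lesssim\phi_\beta(x)\log(2+|x|).$$

**Lemma A.1.** *For $t$ in a bounded interval, $X$ has a transition density $p_t$ with*
$$e^{-Ct^{1/\beta}}q_t\le p_t\le e^{Ct^{1/\beta}}q_t.$$

*Proof.* Let $\mathcal A$ be the generator of $X$. Fix $x,y$ and put $F(z)=q^z_t(z,y)-q^x_t(z,y)$. Since $q^x$ solves the backward equation with coefficients frozen at $x$,
$$(\mathcal A-\partial_t)q_t(\cdot,y)(x)=\mathcal AF(x).$$
We show that this is $O(t^{1/\beta-1}g_t(y-x))$.

We have $|F(z)|\lesssim|z-x|\,g_t(y-z)$. For $|z-x|\le t^{1/\beta}$ we also have $|F''(z)|\lesssim t^{-1/\beta}g_t(y-x)$. These bounds give the claim for the drift term and for the whole jump integral, except over the ball $|z-y|<|x-y|/2$ when $|x-y|>2t^{1/\beta}$.

Let $\omega(z)=|z-x|^{-1-\beta}$ on that ball and $\omega=0$ elsewhere. Then $|\omega(z)-\omega(y)|\lesssim\omega(y)|z-y|/|x-y|$ for all $z$. Both $q^y_t(z,y)$ and $q_t^x(z,y)$ integrate to one in $z$, so
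$$\Big|\int F\omega\Big|\le\int|q^z_t-q^y_t|\,\omega\,dz+\int|q^y_t-q^x_t|\,|\omega-\omega(y)|\,dz\lesssim\omega(y)\int|z|g_t(z)\,dz\lesssim t^{1/\beta}\omega(y).$$
As $\omega(y)\asymp g_t(y-x)/t$, the claim follows.

For $0\le f\in C_c(\mathbb R)$, put $v(t,x)=\int q_t(x,y)f(y)\,dy$. Since $q_t(x,y)\asymp g_t(y-x)$, we get $|(\mathcal A-\partial_t)v|\lesssim t^{1/\beta-1}v$, and $v\to f$ uniformly as $t\downarrow0$. By Itô's formula, $e^{\pm C(t-t')^{1/\beta}}v(t-t',X_{t'})$ is a supermartingale or a submartingale in $t'$, according to the sign. This proves the lemma. ∎

The squared Hellinger distance between $p_h$ and $q_h$ is therefore $O(h^{2/\beta})$. Summing over the steps gives, on any bounded time interval,
$$\big\|\mathcal L((X_{nh})_n)-\mathcal L(\text{Euler chain})\big\|_{\rm TV}\lesssim h^{1/\beta-1/2}\to0.\tag{A.1}$$
Clément [5] obtained this rate by Malliavin calculus for noise with bounded jumps.

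Put $\iota=h^{1/\beta}$, $L=\rho/\iota$ and $x_i=X_{ih}/\iota$. By Lemma A.1, the density of $x_i$ modulo $L$ is $O(L^{-1}+i^{-1/\beta})$, and it is $\gtrsim L^{-1}$ when $i\gtrsim L^\beta$. Hence, if $F\ge0$ is $L$-periodic with mean $\bar F$ and $nh$ is bounded,
$$\mathbb E\sum_{i=1}^nF(x_i)\lesssim(n+L^\beta)\bar F,\qquad\mathbb EF(x_i)\gtrsim\bar F\quad(L^\beta\lesssim i\le n).\tag{A.2}$$

**Localization.** Under Assumption 1, compose $a$ and $c$ with a smooth bounded function that has bounded derivatives and equals the identity on $[-K,K]$. The resulting *truncated* coefficients are bounded as above. The original and truncated processes agree until they leave $[-K,K]$, and so do their Euler chains. By linear growth, $\sup_\theta\mathbb P_\theta(\sup_{t\le T}|X_t|>K)\to0$ as $K\to\infty$. So (A.1) gives, for the original coefficients,
$$\sup_\theta\|P^N_\theta-\bar P^N_\theta\|_{\rm TV}\to0.\tag{A.3}$$
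In particular, along any parameter sequence, the exact and Euler likelihood ratios differ by $o_p(1)$. On $\{\max_n|Y_n|\le K-\rho\}$, truncation does not change $\bar{\mathbb L}_N$.

## B Expansion of the augmented likelihood

### B.1 Setting and notation

In Appendices B and C we write $\beta=\beta_0$ and work with the Euler chain in units of $\iota$:
$$x_{n+1}=x_n+\mu(x_n)+\sigma(x_n)Z_{n+1},\qquad\mu(x)=\iota^{\beta-1}a(\iota x,\alpha_0),\quad\sigma(x)=c(\iota x,\gamma_0).$$
The $Z_n$ are independent with density $\phi_\beta$, and the rounding cells are $[jL,(j+1)L)$. Note that $R\asymp1\vee L$, $\iota R=\delta^{1/\beta}$, $|\mu|\lesssim R^{1-\beta}$ and $s\log N\to0$.

Let $u=u_N$ be bounded, and suppose that $\delta\to0$ or $u\to0$. A tilde refers to the parameter $\tilde\theta=\theta_0+D_N^{-1}u$, in the same units. Write $\tilde\sigma=(1+\tau)\sigma$. By (2.1), the part of $\tau$ that is linear in $u$ is $\varepsilon\,\partial_\gamma\log c[u_\gamma]+\beta^{-2}su_\beta\log k$. Since $s\log k\lesssim\varepsilon$,
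$$|\tilde\mu-\mu|\lesssim|u|\varepsilon R^{1-\beta},\qquad|\tau^{(j)}|\lesssim|u|\varepsilon\iota^j\quad(j=0,1,2).$$

Define
$$r(x)=\Big(1+\frac{L^2}{\pi^2}\sin^2\frac{\pi x}L\Big)^{1/2},\qquad w=s(1+\log r)+\varepsilon(r/R)^{\beta-1},\qquad\lambda=r^{-\beta}w^2.$$
Then $r\asymp1+\operatorname{dist}(x,L\mathbb Z)$, $r^2\le1+\operatorname{dist}(x,L\mathbb Z)^2$, $|r'|\le1$ and $|r''|\le2/r$. Also $\varepsilon r/R\lesssim w\lesssim\varepsilon$ and $h\lesssim\lambda\lesssim\delta$.

Because $\beta>1$, the mean of $\lambda$ over a period is $\lesssim R^{-1}(s^2+\varepsilon^2R^{1-\beta})\lesssim h$. It follows that
$$\mathbb E\Big[\sum_{i=n}^{n+k}\lambda(x_i)\,\Big|\,\mathcal F_n\Big]\lesssim\delta,\qquad\mathbb E\sum_{i<N}\lambda(x_i)\lesssim1.\tag{B.1}$$
Indeed, (A.2) gives the first bound for the SDE. By (A.1), for a large constant $M$, the Euler sum exceeds $M\delta$ with probability at most $1/2$ from every starting point. Its terms are $O(\delta)$, so the strong Markov property gives a geometric tail. The second bound follows by summation.

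### B.2 A mixture representation

As in [10], $Z=\sqrt V\,W$, where $W$ is standard normal and $\mathbb Ee^{-tV}=e^{-(2t)^{\beta/2}}$. Write $W$ as the length of a 13-dimensional standard normal vector times the first coordinate $\xi$ of its direction. Then
$$Z=A\xi,\qquad\xi\text{ has density }m(\xi)\propto(1-\xi^2)_+^5,$$
with $A>0$ independent of $\xi$. We will use that $|\xi|\le1$, that $\sqrt m\in C^2(\mathbb R)$, and that $\int|m'/m|^4m<\infty$.

The Mellin transform of $A$ is
$$\mathbb EA^z=\frac{2^z\,\Gamma(1-z/\beta)\,\Gamma((13+z)/2)}{\Gamma(1-z/2)\,\Gamma(13/2)}.$$
It decays exponentially on vertical lines, and its nearest poles, at $-13$ and $\beta$, are simple. Let $F(y,\beta)$ be the distribution function of $\log A$. Shifting the inversion contour past these poles gives
$$\partial_yF\asymp e^{13y}\wedge e^{-\beta y},\qquad|\partial_y^i\partial_\beta^jF|\lesssim(1+|y|)^j\,\partial_yF\quad(1\le i+j\le2).$$
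We couple different values of $\beta$ by quantiles, so that $\tilde A$ is a function of $A$. Implicit differentiation gives
$$|\partial^j_\beta\log A|\lesssim(1+|\log A|)^j\quad(j=1,2),\qquad|\log(\tilde A/A)|\lesssim s|u|(1+|\log A|).\tag{B.2}$$

### B.3 The augmentation

Put
$$\Phi(x)=x+\tau(x)\frac L{2\pi}\sin\frac{2\pi x}L.$$
For large $N$ this is an increasing diffeomorphism that preserves every cell. Near a threshold it is close to a dilation by $1+\tau$. More precisely, $G(x,v)=\Phi'(v)-1-\tau(x)$ satisfies
$$|G(x,v)|\lesssim|u|\varepsilon\Big(1\wedge\frac{r(x)+|v-x|}R\Big),\qquad|\Phi''|\lesssim|u|\varepsilon/L.\tag{B.3}$$

Fix a small $\kappa>0$. Call the step from $n$ to $n+1$ *small* if $1\vee A_{n+1}\le\kappa r(x_n)$, and a *reset* otherwise. A small step has length at most $r(x_n)/4$. It therefore stays in its cell and ends at distance at least $r(x_{n+1})/3$ from the thresholds.

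Let $\mathbb P$ be the law of $(x_n,A_n)_{n\le N}$ under $\theta_0$. We define a second law $\mathbb Q$ for these variables. Start from $\tilde x_0=x_0$ and run the Euler chain
$$\tilde x_{n+1}=\tilde x_n+\tilde\mu(\tilde x_n)+\tilde\sigma(\tilde x_n)\tilde A_{n+1}\tilde\xi_{n+1}$$
under $\tilde\theta$. Update $x$ as follows:

- at a small step, put $x_{n+1}=x_n+\mu(x_n)+\sigma(x_n)A_{n+1}\tilde\xi_{n+1}$;
- at a reset, put $x_{n+1}=\Phi^{-1}(\tilde x_{n+1})$.

The sequence $\tilde x$ is a function of $(x,A)$, so it is also defined under $\mathbb P$. Put $b_n=\tilde x_n-\Phi(x_n)$ and $y_n=b_n/r(x_n)$, so that $|y_0|\lesssim|u|\varepsilon$. For large $N$,
$$x\text{ and }\tilde x\text{ have the same rounded values on }\{\max_n|y_n|\le1/4\}.\tag{B.4}$$

We now work under $\mathbb P$ and drop time indices. Let $z=\mu(x)+\sigma(x)A\xi$ and
$$f(\xi)=\tilde\mu(\tilde x)+\tilde\sigma(\tilde x)\tilde A\xi-\Phi(x+z)+\Phi(x).$$
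Rearranging,
$$\begin{aligned}f(\xi)={}&(\tilde\mu-\mu-\tau\mu)(x)+\tilde\sigma(x)(\tilde A-A)\xi-\int_x^{x+z}G(x,v)\,dv\\&+\big\{\tilde\mu(\tilde x)-\tilde\mu(x)+(\tilde\sigma(\tilde x)-\tilde\sigma(x))\tilde A\xi\big\}.\end{aligned}\tag{B.5}$$
A small step changes $b$ to $b+f(\xi)$, and a reset changes it to zero.

Let $\Lambda_N$ be the density with respect to $\mathbb P$ of the absolutely continuous part of $\mathbb Q$. Small steps contribute a factor one to $\Lambda_N$. At a reset we have $\tilde\xi=\xi-\zeta(\xi)$, so the factor is
$$\frac{(1-\zeta'(\xi))\,m(\xi-\zeta(\xi))}{m(\xi)},\qquad\zeta(\xi)=\frac{b+f(\xi)}{\tilde\sigma(\tilde x)\tilde A}.\tag{B.6}$$

### B.4 Estimates for the likelihood ratio

**Lemma B.1.** *Let $b_{n+1}=(b_n+f_{n+1})1\{\text{small}\}$ be any adapted recursion, and put $y_n=b_n/r(x_n)$. Write $r=r(x_n)$. Suppose that, for adapted $v_n\ge0$ and $\omega_n=C_0|y_n|+v_n$,*
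$$|f_{n+1}|\le\omega_n(1+A_{n+1})\text{ on small steps},\qquad|\mathbb E[f_{n+1};\text{small}\,|\mathcal F_n]|\le\omega_nr^{1-\beta}.$$
*If $\kappa$ is small enough, depending on $C_0$, then for $q=2,4$,*
$$\mathbb E[|y_{n+1}|^q|\mathcal F_n]-|y_n|^q\le-r^{-\beta}|y_n|^q+Cr^{-\beta}v_n^q.\tag{B.7}$$

*Proof.* If $\kappa r<1$, then $y_{n+1}=0$ and the inequality is trivial. Otherwise, on a small step,
$$r(x)/r(x+z)=1-r'(x)z/r+O(z^2/r^2).$$
By the symmetry of $\xi$, we have $|\mathbb E[z;\text{small}]|\le|\mu|\lesssim r^{1-\beta}$. Also $\mathbb E[(1+A)^j;\text{small}]\lesssim r^{j-\beta}$ for $j\ge2$.

Restricted to small steps, $y_{n+1}-y_n$ therefore has conditional mean $O(r^{-\beta}(|y_n|+\omega_n))$. Its $j$th absolute moment is $O(r^{-\beta}(|y_n|+\omega_n)^j)$ for $j=2,3,4$. Expanding the $q$th power gives
$$\mathbb E[|y_{n+1}|^q|\mathcal F_n]\le\mathbb P(\text{small}\,|\mathcal F_n)|y_n|^q+Cr^{-\beta}(|y_n|^q+v_n^q),$$
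with $C$ independent of $\kappa$. A reset has probability $\gtrsim(\kappa r)^{-\beta}$, which exceeds $(C+1)r^{-\beta}$ for small $\kappa$. ∎

The function $f$ in (B.5) satisfies the hypothesis with $v_n\lesssim|u|w(x_n)$ and with $C_0$ independent of $u$. We check its four terms on small steps.

1. The first term is $O(|u|\varepsilon R^{1-\beta})=O(|u|wr^{1-\beta})$.
2. The second is centred, and is $O(|u|w(1+A))$ by (B.2).
3. The third is $-G(x,x)z+O(|u|\varepsilon z^2/R)$, where $|G(x,x)|\lesssim|u|w$ by (B.3).
4. For the fourth, use $|\tilde x-x|\lesssim r(|y|+|u|\varepsilon)$. The Lipschitz constants of $\tilde\mu$ and $\tilde\sigma$ are $O(h)$ and $O(\iota)$. So this term satisfies both bounds with $\omega\lesssim\delta^{1/\beta}(|y|+|u|w)$.

Summing (B.7), and using (B.1) and optional stopping, we obtain for $q=2,4$
$$\sum_{n<N}\mathbb E\,r(x_n)^{-\beta}|y_n|^q+\mathbb P\big(\max_n|y_n|>1/4\big)\lesssim|u|^q\varepsilon^{q-2}.\tag{B.8}$$

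Let $\|\zeta\|$ denote the $C^1[-1,1]$ norm. By (B.2), (B.3) and (B.5),
$$\|\zeta\|\lesssim(A\vee A^{-1})^{Cs}\Big\{(|y|+|u|w)\Big(1+\frac rA\Big)+|u|s(1+|\log A|)+|u|\varepsilon\Big(1\wedge\frac AR\Big)\Big\}.$$
At a reset, either $A>\kappa r$ or $r<1/\kappa$. Integrating against the law of $A$, and using $\varepsilon^2R^{-\beta}=h\lesssim\lambda$, gives
$$\mathbb E[\|\zeta\|^q;\text{reset}\,|\mathcal F_n]\lesssim r^{-\beta}|y_n|^q+|u|^q\varepsilon^{q-2}\lambda(x_n),\qquad q=2,4.\tag{B.9}$$

Write the factor (B.6) as $(1+W)^2$. Since $\sqrt m\in C^2(\mathbb R)$, Taylor's formula gives
$$W=-\frac{(\zeta m)'}{2m}+O(\|\zeta\|^2)\quad\text{in }L^2(m),\tag{B.10}$$
and the singular part of the step has mass $O(\|\zeta\|^4)$. Both statements are trivial when $\|\zeta\|>1/2$.

Next we linearize in $u$. Let $f^0[u]$ consist of the first three terms of (B.5), with the following replacements: $\tau\mu$ is deleted, $\tilde\sigma$ is replaced by $\sigma$, and $\tilde\mu-\mu$, $\tilde A-A$ and $\tau$ are replaced by their linear parts in $u$. Define $\mathbb R^p$-valued variables, free of $u$, by
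$$b^0_0=0,\qquad b^0_{n+1}=(b_n^0+f^0)1\{\text{small}\},\qquad\zeta^0=\frac{b^0_n+f^0}{\sigma A},\qquad\ell_{n+1}=-\frac{(\zeta^0m)'}m(\xi)\,1\{\text{reset}\}.$$
The $\ell_n$ are martingale differences. Inequality (B.7) holds for each coordinate of $y^0_n=b_n^0/r(x_n)$, with $v_n\lesssim w$. As in (B.9),
$$\mathbb E[|\ell_{n+1}|^q|\mathcal F_n]\lesssim r^{-\beta}|y^0_n|^q+\varepsilon^{q-2}\lambda(x_n),\qquad q=2,4.\tag{B.11}$$

**Proposition B.1.** *If $u\to0$, then $\|\bar P^N_{\tilde\theta}-\bar P^N_{\theta_0}\|_{\rm TV}\to0$. If $\delta\to0$, then*
$$\log\Lambda_N=\sum_n\ell_n[u]-\tfrac12\sum_n\ell_n[u]^2+o_p(1).$$

*Proof.* Let $\delta\to0$. Each term of $f-f^0[u]$ satisfies the bounds above with an additional factor $o(1)$. For the terms involving $\tilde\mu-\mu$ and $\tau$, this is Taylor's formula. For $\tilde A-A$, it follows from (B.2) and $s\log R\to0$. The term $\tau\mu$ carries a factor $\delta^{1-1/\beta}$, and the fourth term carries $\delta^{1/\beta}$.

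Apply Lemma B.1 to $b-b^0[u]$ with $v_n=o(1)(w+|y_n|)$. By (B.1) and (B.8),
$$\sum_n\mathbb E\,r^{-\beta}|y_n-y_n^0[u]|^2\to0.$$
The logarithm of the ratio of the denominators of $\zeta$ and $\zeta^0$ is $O(\varepsilon+\delta^{1/\beta}|y|+s|\log A|)$. The integration that gave (B.9) now yields
$$\sum_n\mathbb E\big[\|\zeta-\zeta^0[u]\|^2+\|\zeta\|^4;\text{reset}\big]\to0.$$
Hence, by (B.10), $\sum\mathbb E(W_n-\frac12\ell_n[u])^2\to0$, and the singular masses sum to $o_p(1)$. By (B.11), $\sum\mathbb E|\ell_n|^2\lesssim1$ and $\sum\mathbb E|\ell_n|^4\to0$.

We finish as in the martingale form of Le Cam's lemma [17]. We have $\log\Lambda_N=2\sum W_n-\sum W_n^2+o_p(1)$. Up to the singular mass, $2\mathbb E[W_n|\mathcal F_{n-1}]=-\mathbb E[W_n^2|\mathcal F_{n-1}]$. Both $\sum W_n^2$ and its compensator equal $\frac14\sum\ell_n[u]^2+o_p(1)$, which gives the expansion.

If $u\to0$, then by (B.8)–(B.10) the same argument applies with $\ell_n=0$. So $\Lambda_N\to1$ in probability, and $\|\mathbb Q-\mathbb P\|_{\rm TV}\to0$. The first claim follows from (B.4) and (B.8). ∎

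## C Expansion of the observed likelihood

**Proposition C.1.** *For bounded coefficients and $\delta\to0$, parts 1 and 2 of Theorem 2.1 hold, except that $I$ is only asserted to be non-negative definite.*

*Proof.* **Step 1: segments.** Call $n$ a *cut* if $|Y_n-Y_{n-1}|\ge2\delta^{1/\beta}$. An increment of $x$ larger than $3R$ in absolute value forces a cut, and a cut forces an increment larger than $R$. So each step is a cut with conditional probability $\asymp1/k$.

The cuts divide the sample into segments. Their number has expectation $O(1/\delta)$, and is at most $C/\delta$ with probability tending to one. Let $F_j$ be the sum of the $\ell_n$ over the $j$th segment. Every cut is a reset, so $F_j$ depends only on the variables $(x,A)$ of that segment, endpoints included. We claim that, conditionally on the past at the start of the segment,
$$\mathbb E|F_j|^4\lesssim\delta^2.\tag{C.1}$$

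Put $a_n=\lambda(x_n)+r(x_n)^{-\beta}|y_n^0|^2$. The segment length has a geometric tail on the scale $k$. So (B.1) and (B.7) show that the conditional expectation at time $n$ of the sum of the remaining $a_i$ in the segment is $O(\delta+|y_n^0|^2)$. With all sums taken over the segment,
$$\mathbb E\Big(\sum a_n\Big)^2\lesssim\mathbb E\sum a_n(\delta+|y_n^0|^2)\lesssim\delta^2+\mathbb E\sum\big(\delta\lambda+r^{-\beta}|y_n^0|^4\big)\lesssim\delta^2.$$
The last step uses (B.7) with $q=4$. Rosenthal's martingale inequality and (B.11) now give (C.1).

By (C.1), $\sum F_j[u]^2-\sum\ell_n[u]^2\to0$ in $L^2$. Proposition B.1 gives
$$\Lambda_N=\exp\Big(\sum_jF_j[u]-\tfrac12\sum_jF_j[u]^2\Big)+o_p(1)=\prod_{j\le C/\delta}(1+F_j[u])+o_p(1).\tag{C.2}$$
The product has mean one and is bounded in $L^2$. Since $\Lambda_N\ge0$ and $\mathbb E\Lambda_N\le1$, the difference between $\Lambda_N$ and the product tends to zero in $L^1$. Thus $\Lambda_N$ is uniformly integrable and $\mathbb Q$ is contiguous to $\mathbb P$. By (B.4) and (B.8),
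$$\bar{\mathbb L}_N(\tilde\theta)/\bar{\mathbb L}_N(\theta_0)-\mathbb E[\Lambda_N|Y^N]\to0\quad\text{in }L^1.\tag{C.3}$$

**Step 2: conditional mixing.** At a cut, the transition density varies by a bounded factor over the product of the two observed cells, because $\phi_\beta$ has polynomial tails. Given $Y^N$, the values of $x$ at the cuts therefore form a Markov chain whose kernels have uniformly bounded cross-ratios.

By Birkhoff's theorem, such kernels contract Hilbert's projective metric by a fixed factor $\varrho<1$; see [1] for this technique in filtering. This has two consequences.

- Given $Y^N$, the segments are $\varphi$-mixing with coefficients $O(\varrho^l)$ at lag $l$.
- Suppose that we condition only on the observations in segments $j-2l,\dots,j+2l$, and start from any point of the initial cell. Then the conditional law of segments $j-l,\dots,j+l$ changes by a density factor $1+O(\varrho^l)$.

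Define
$$\Delta_N=\sum_j\mathbb E[F_j|Y^N],\quad I_N^\dagger=\sum_j\mathbb E[F_j^{\otimes2}|Y^N],\quad I_N^*=\operatorname{Var}\Big(\sum_jF_j\,\Big|\,Y^N\Big),\quad I_N=I^\dagger_N-I_N^*.$$
All four are tight. By (C.1), $\sum_j\mathbb E[|F_j|^4|Y^N]\to0$ in probability, so mixing gives $\sum F_j^{\otimes2}-I^\dagger_N\to0$ in probability.

Utev's theorem [18] states that a centred triangular array satisfies the central limit theorem if its $\varphi$-mixing coefficients tend to zero uniformly over the rows and Lindeberg's condition holds. Apply it conditionally on $Y^N$ along subsequences; the case of vanishing variance is trivial. It shows that the conditional law of $\sum F_j[u]$ approaches $N(\Delta_N[u],I_N^*[u,u])$ in bounded Lipschitz distance, in probability.

By (C.2) and uniform integrability,
$$\mathbb E[\Lambda_N|Y^N]=\exp\big(\Delta_N[u]-\tfrac12I_N[u,u]\big)+o_p(1).$$
With (C.3) and (A.3), this proves part 1.

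**Step 3: the information.** By Step 2, up to an $L^1$ error $O(l\varrho^l)+o(1)$, we can write $I_N=\delta\sum_jH_j$. Here $H_j$ is a function, not depending on $j$, of the observations in the $4l+1$ segments after the $j$th cut. By (C.1), its conditional second moment at that cut is bounded for fixed $l$.

Replace $H_j$ by its conditional mean at the cut, and then replace the sum over cuts by its compensator. Each replacement has $L^2$ error $O(\sqrt\delta)$. What remains is $h\sum_{n<N}G_N(X_{nh})$, with deterministic functions $G_N$ that are uniformly bounded for fixed $l$. By (A.1), this approximation also holds in probability for the SDE, to which we now return.

Pass to a subsequence along which $G_N\to G$ weakly-$*$ in $L^\infty$, for every $l$. For fixed $t>0$, replace $G_N(X_{nh})$ by its conditional mean at time $nh-t$. This changes the sum by $O(\sqrt t)$ in $L^2$. By Lemma A.1, that conditional mean is
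$$\int q_t(X_{nh-t},y)G_N(y)\,dy+O(t^{1/\beta}).$$
The integral converges locally uniformly in its first argument, so the corresponding Riemann sums converge. Letting $t\downarrow0$ and then $l\to\infty$ shows that $I_N$ is Cauchy in probability. Its limit $I$ is $\sigma(X)$-measurable.

**Step 4: the score.** We use a standard argument from [12]. Take a further subsequence along which $(\Delta_N,X)$ converges in law to $(\Delta,X)$. Let $H$ be a bounded continuous function of finitely many values of the path. Under $\tilde\theta$, the finite-dimensional laws of the rounded path converge to those of $X$ under $\theta_0$. Part 1 and (C.3) therefore give
$$\mathbb E\big[e^{\Delta[u]-I[u,u]/2}H(X)\big]=\mathbb EH(X)\qquad\text{for all }u.$$
Hence, given $X$, the variable $\Delta$ has law $N_p(0,I)$. ∎

## D Construction of tests

In this appendix we work with the SDE under a general $\theta$.

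### D.1 Counting changes

Let $W_j=jh\,a(x,\alpha)+(jh)^{1/\beta}c(x,\gamma)J_1$ and
$$B_\theta(x)=\mathbb E(1\wedge|W_2|/\rho)-2^{1/\beta}\,\mathbb E(1\wedge|W_1|/\rho).$$

**Lemma D.1.** *Let $L=\rho h^{-1/\beta}\ge1$ and $n\le N$. Compute $C_1,C_2$ from $Y_0,\dots,Y_n$. Then $|B_\theta|\lesssim L^{-\beta}$ and*
$$\mathbb E_\theta\Big|C_2-2^{1/\beta}C_1-\sum_{i\le n-2}B_\theta(X_{ih})\Big|\lesssim\Big(\frac{n+L^\beta}L\Big)^{1/2}.$$
*If also $n\ge4$ and $n\gtrsim L^\beta$, then $\mathbb P_\theta(C_1\ge p_0n/L)\ge2p_0$ for a constant $p_0>0$.*

*Proof.* Work in units of $\iota$, and write $V=(n+L^\beta)/L$. Treat the frozen values $\vartheta=(a,c)$ as a parameter in a compact rectangle.

Let $k_j(x)$ be the probability that $x$ and $x+W_j/\iota$ lie on opposite sides of zero, and put $k_*=k_2-2^{1/\beta}k_1$. This function has bounded variation, and $|k_*(x)|\lesssim(1+|x|)^{-\beta}$. Its integral is $(\mathbb E|W_2|-2^{1/\beta}\mathbb E|W_1|)/\iota$, which vanishes when $a=0$. The integral is therefore $O(\iota^{\beta-1})=O(L^{1-\beta})$. The same bounds hold for all derivatives in $\vartheta$.

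Let $G(\cdot,\vartheta)$ be the $L$-periodization of $k_*1_{[-L,L)}$. It is the expectation of
$$1\{Y_{i+2}\ne Y_i\}-2^{1/\beta}1\{Y_{i+1}\ne Y_i\}$$
given $x_i$, when the coefficients are frozen. Its mean over a period is $B_\theta=O(L^{-\beta})$. At non-zero frequencies $\omega\in(2\pi/L)\mathbb Z$,
$$|\hat G(\omega)|\lesssim L^{-1}\big(|\omega|^{\beta-1}\wedge|\omega|^{-1}\big).\tag{D.1}$$

A change has conditional probability $\asymp r(x_i)^{-\beta}$, and these probabilities have expected sum $O(V)$ by (A.2). Freezing the coefficients has relative error $O(\iota)$ by Lemma A.1, and $\iota^2V\lesssim1$. Writing $\vartheta_i=\vartheta(X_{ih})$, it follows that
$$C_2-2^{1/\beta}C_1=\sum_iG(x_i,\vartheta_i)+O_{L^1}(V^{1/2}).$$

Let $U(\cdot,\vartheta)$ be the periodic solution with mean zero of
$$U(x,\vartheta)-\mathbb EU(x+W_1/\iota,\vartheta)=G(x,\vartheta)-B_\theta.$$
Then $|\hat U|\lesssim|\hat G|/(1\wedge|\omega|^\beta)$. Since $\iota^{\beta-1}|\omega|\lesssim|\omega|^\beta$, the resulting bound from (D.1) also holds for the $\vartheta$-derivatives of $U$. The Fourier coefficients of $U-G$ decay exponentially for $|\omega|>1$. So $U$ and its $\vartheta$-derivatives are $O(1+\log L)$.

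Put
$$\Gamma(x)=\int\sup_\vartheta\max_{j\le1}|\partial_\vartheta^jU(x+z,\vartheta)-\partial_\vartheta^jU(x,\vartheta)|^2\phi_\beta(z)\,dz.$$
By Sobolev's inequality in $\vartheta$ and Parseval's identity, the mean of $\Gamma$ is at most a constant times
$$L^{-2}\sum_{\omega\neq0}\big(|\omega|^{\beta-2}\wedge|\omega|^{-2}\big)\lesssim L^{-1}.$$
Hence $\mathbb E\sum_i\Gamma(x_i)\lesssim V$ by (A.2).

The increment $\vartheta_{i+1}-\vartheta_i$ has conditional mean and second moment $O(h)$. Expand $U(x_{i+1},\vartheta_{i+1})$ to second order in $\vartheta$, and use Lemma A.1 and the Cauchy–Schwarz inequality. The increment of $U(x_i,\vartheta_i)$ then has conditional mean
$$B_\theta(X_{ih})-G(x_i,\vartheta_i)+O\big(\sqrt{h\Gamma(x_i)}+h(1+\log L)\big),$$
and conditional variance $O(\Gamma(x_i)+h(1+\log L)^2)$. Summing, and using $(1+\log L)^2\lesssim L^{\beta-1}\le V$, proves the moment bound.

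For the last claim, (A.2) gives $\mathbb EC_1\asymp n/L$ from every starting point. The Markov property then gives $\mathbb EC_1^2\lesssim(n/L)^2$. Apply the Paley–Zygmund inequality. ∎

### D.2 Increments over time $\delta$

From now on $\delta\to0$. Put
$$\gamma^*=\gamma+(1/\beta-1/\beta_0)\log\delta\;e_1,\qquad m_\theta(x)=\big(\delta^{1-1/\beta_0}a(x,\alpha),\ \log c(x,\gamma^*),\ \beta\big).$$
The three components of $m_\theta$ are the location $M$, the log-scale $\log S$ and the index of a frozen increment over time $\delta$, in units of $\delta^{1/\beta_0}$. Let
$$E_j=\Big(\exp\big\{i\omega\,\delta^{-1/\beta_0}(Y_{(j+1)k}-Y_{jk})\big\}\Big)_{\omega\in\{\omega_0,\omega_1,2\omega_1\}},$$
with frequencies to be chosen below.

Suppose that the coefficients are frozen and the starting point is uniform in its cell. Then $E_j$ has mean $\Psi(m_\theta)$, where $\Psi_\omega$ is the expectation at $M+SJ_1$ of the linear interpolation of $e^{i\omega x}$ on a grid of mesh $\rho\delta^{-1/\beta_0}\le1$. On compact sets,
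$$\Psi_\omega=e^{i\omega M-(\omega S)^\beta}+O(\omega^2)\quad\text{in }C^2.\tag{D.2}$$

Choose $\omega_0$ so small that $4\omega_0^2\le1-\operatorname{Re}\Psi_{\omega_0}(m_{\theta_0}(x))\le1/4$ for all $x$, and $\omega_0<1/4$. Call $\theta$ *near* if $|\beta-\beta_0|\log(1/\delta)\le C_*$, for a large constant $C_*$.

If $\theta$ is not near, then $S$ is either uniformly very small or uniformly very large. By Lemma A.1, the real part of the first component of $E_j$ then has conditional mean at least $1-2\omega_0^2$, or at most $1/2$, respectively. In either case it differs from $\operatorname{Re}\Psi_{\omega_0}(m_{\theta_0})$ by at least a fixed amount, with a fixed sign.

For near $\theta$, the values $m_\theta(x)$ lie in a fixed compact box. By (D.2),
$$\Big(\frac{\arg\Psi_\omega}\omega,\ \log\log\frac1{|\Psi_\omega|},\ \log\log\frac1{|\Psi_{2\omega}|}\Big)=\big(M,\ \beta\log(\omega S),\ \beta\log(2\omega S)\big)+O(\omega^{\nu_0})$$
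in $C^1$, for some $\nu_0>0$. The inverse of the leading map has Lipschitz constant $O(|\log\omega|)$. So for small $\omega_1$, the map $\Psi$ is bi-Lipschitz on the box, uniformly in $N$.

**Lemma D.2.** *For near $\theta$ and $\nu\delta\le T$,*
$$\mathbb E_\theta\Big|\sum_{j<\nu}\{E_j-\Psi(m_\theta(Y_{jk}))\}\Big|\lesssim\sqrt\nu.$$
*If $k\ge2$, then $kB_\theta$, regarded as a function of $m_\theta$, has derivatives $O(1)$ in $M$ and $\log S$, and $O(\log k)$ in $\beta$.*

*Proof.* Replacing $Y_{jk}$ by $X_{j\delta}$ costs $O(\nu\rho)=O(\sqrt\nu)$. By Lemma A.1, the $j$th term then has conditional mean $H(X_{j\delta},X_{j\delta})+O(\delta^{1/\beta})$. Here $H$ is bounded, $\rho$-periodic with mean zero in its first argument, and Lipschitz in its second.

Since $\delta\gtrsim\rho^\beta$, the law $q_{i\delta}(x,\cdot)$ modulo $\rho$ is within $O(e^{-i/C})$ of uniform. So the conditional mean of the $j$th term at time $(j-i)\delta$ is $O(e^{-i/C}+((i+1)\delta)^{1/\beta})$.

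Decompose each term into martingale differences over lags up to $i_0=C'\log(1/\delta)$, with $C'$ large. The $L^2$ norm of the sum is then $O(\sqrt\nu+\nu(i_0\delta)^{1/\beta})$. This is $O(\sqrt\nu)$ because $\beta<2$.

For the second claim, write $W_j/\rho=jb+j^{1/\beta}\varsigma J_1$, where $|b|\lesssim1/k$ and $\varsigma^\beta\asymp1/k$. The derivative of $B_\theta$ in $b$ is bounded. For the other derivatives use $1\wedge|x|=|x|-(|x|-1)_+$. The contributions of $|x|$ cancel when $b=0$, and their derivatives in $(\log\varsigma,\beta)$ are $O(|b|)$. The contributions of $(|x|-1)_+$ have derivatives $O(\varsigma^\beta)$ in $\log\varsigma$ and $O(\varsigma^\beta(1+|\log\varsigma|))$ in $\beta$.

Finally, $b=M\delta^{1/\beta_0}/(k\rho)$ and $\varsigma=Sk^{-1/\beta}\delta^{1/\beta_0}/\rho$, with $\delta^{1/\beta_0}\asymp\rho$. The chain rule gives the claim. ∎

### D.3 Exponential bounds

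**Proposition D.1.** *Let Assumptions 1 and 2 hold, with possibly unbounded coefficients, and let $\delta\to0$. For every $\eta>0$ there are events $G_N\in\sigma(Y^N)$ and constants $C,u_0$ such that, for large $N$, $P^N_{\theta_0}(G_N)\ge1-\eta$ and*
$$P^N_\theta(G_N)\vee\bar P^N_\theta(G_N)\le\exp\{-(|u|^2\wedge\delta^{-1})/C\}\qquad\text{whenever }|u|=|D_N(\theta-\theta_0)|\ge u_0.$$

*Proof.* Put $n_\beta=k^{1-1/\beta}$ and
$$d(\theta)=\delta^{1-1/\beta_0}|\alpha-\alpha_0|+|\gamma^*-\gamma_0|+n_{\beta_0}^{1/2}|\beta-\beta_0|,$$
$$d_\theta(x)=|m_\theta(x)-m_{\theta_0}(x)|+n_{\beta_0}^{1/2}|\beta-\beta_0|.$$
We have $1\wedge d(\theta)\asymp1\wedge\varepsilon|u|$. Indeed, if either quantity is below one, then $|\beta-\beta_0|\log(1/\delta)$ is bounded, and so $\gamma^*-\gamma_0=\varepsilon u_\gamma+O(|\beta-\beta_0|)$.

**Informative blocks.** For every dyadic $\nu\ge4$ with $\nu\delta\le t_0$, divide the sample into blocks of $\nu k$ steps. The functions $d_\theta/d(\theta)$ are uniformly bounded and Lipschitz on compact sets. By Assumption 2, their integrals along $X$ have an a.s. positive lower bound, independent of $\theta$ and $N$. Their Riemann sums approximate these integrals uniformly as $t_0\downarrow0$ and $\rho\to0$.

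We can therefore choose $K$ and $\chi>0$ so that, for small $t_0$ and large $N$, the following event has probability at least $1-\eta/2$ under $\theta_0$:

- $\max_n|Y_n|\le K$; and
- for all $\theta$ and $\nu$, a proportion at least $\chi$ of the blocks start at a value $Y$ with $d_\theta(Y)\ge\chi d(\theta)$.

Call a block *informative* for $\theta$ if it starts at such a value in $[-K,K]$.

On a block starting in $[-K,K]$, we may truncate the coefficients outside $[-K-2,K+2]$, at a cost in probability that vanishes with $t_0$. By (A.1), we may also exchange the SDE and the Euler chain at a cost $o(1)$.

**The test on a block.** Index the observations from the start of the block. The block *rejects* if
$$\Big|\sum_{j<\nu}\{E_j-\Psi(m_{\theta_0}(Y_{jk}))\}\Big|>M_0\sqrt\nu,\tag{D.3}$$
or if $k\ge2$ and
$$\Big|C_2-2^{1/\beta_0}C_1-\sum_iB_{\theta_0}(Y_i)\Big|>M_0\sqrt{\nu n_{\beta_0}}.\tag{D.4}$$
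By Lemma D.2, using $Y_i$ instead of $X_{ih}$ in (D.4) costs $O(\nu\rho)=O(\sqrt\nu)$. By Lemmas D.1 and D.2, we can choose $M_0$ so that, under $\theta_0$, a block starting in $[-K,K]$ rejects with conditional probability at most $\chi p_0/4$.

We claim that if $M_1$ is large, $t_0$ is small and $\nu(1\wedge d(\theta))^2\ge M_1$, then under $\theta$ an informative block rejects with conditional probability at least $p_0$. Fix a small $\chi'\in(0,\chi/2)$. There are three cases.

*(a) $\theta$ is not near.* By Section D.2, the sum in (D.3) has a predictable part of order $\nu$ and a martingale part $O_p(\sqrt\nu)$. So the block rejects with high probability.

*(b) $\theta$ is near, and $|m_\theta-m_{\theta_0}|\ge\chi'(1\wedge d(\theta))$ at the start.* There, the difference $\Psi(m_\theta)-\Psi(m_{\theta_0})$ has size $\gtrsim\chi'(1\wedge d(\theta))$. Its Lipschitz constant in $x$ is $O(1\wedge d(\theta))$. For small $t_0$, with high probability it changes by less than half its size during the block. By Lemma D.2, the sum in (D.3) has size at least $\nu\chi'(1\wedge d(\theta))/C-O_p(\sqrt\nu)$. So the block rejects with high probability.

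*(c) The remaining case.* Here
$$|\beta-\beta_0|\le\chi'd(\theta),\qquad n_{\beta_0}^{1/2}|\beta-\beta_0|\ge\chi d(\theta)/2.$$
Thus $k$ is as large as we wish if $\chi'$ is small. Since $\theta$ is near, $L^\beta\asymp k$, and $n_\beta\ge n_{\beta_0}^{3/4}$ for large $N$. By Lemma D.1, the quantity in (D.4) is the absolute value of
$$(2^{1/\beta}-2^{1/\beta_0})C_1+\sum_i(B_\theta-B_{\theta_0})(Y_i)+O_p(\sqrt{\nu n_\beta}).$$

With probability at least $2p_0$, the first term has size $\gtrsim\nu n_\beta|\beta-\beta_0|$. By Lemma D.2, the second is $O\big(\nu|\beta-\beta_0|(\chi^{-1}n_{\beta_0}^{1/2}+\log k)\big)$, which is negligible in comparison for large $k$. Finally,
$$\frac{\nu n_\beta|\beta-\beta_0|}{\sqrt{\nu(n_\beta\vee n_{\beta_0})}}\gtrsim\chi\sqrt{M_1}.$$
If $|\beta-\beta_0|\log k\le1$, this holds because $n_\beta\asymp n_{\beta_0}$. Otherwise the left side is at least $\sqrt\nu\,n_{\beta_0}^{1/4}/\log k\gtrsim\sqrt{M_1}$. This proves the claim.

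**Combining the blocks.** Let $G_N$ be the event described above, intersected with the event that, for every $\nu$, a proportion at most $\chi p_0/2$ of the blocks reject. Apply Azuma's inequality and sum over dyadic $\nu$. For small $t_0$, this gives $P^N_{\theta_0}(G_N)\ge1-\eta$.

Given $\theta$, take the least dyadic $\nu\ge M_1(1\wedge d(\theta))^{-2}$. It satisfies $\nu\delta\le t_0$ when $|u|$ and $N$ are large, and the number of blocks is $\asymp|u|^2\wedge\delta^{-1}$. Under $\theta$, the partial sums of
$$1\{\text{informative}\}\,\big(1\{\text{reject}\}-p_0\big)$$
form a submartingale. On $G_N$, its terminal value is at most $-\chi p_0/2$ times the number of blocks. Azuma's inequality gives the stated bound. ∎

## E Proofs of the theorems

### E.1 Proof of Theorem 2.1

Let $\mathbb Z_N(u)=\mathbb L_N(\theta_0+D_N^{-1}u)/\mathbb L_N(\theta_0)$, extended by zero outside the parameter set.

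For possibly unbounded coefficients, define $\Delta_N$ and $I_N$ by requiring that
$$\mathbb Z^0_N(u)=\exp\big(\Delta_N[u]-\tfrac12I_N[u,u]\big)$$
agree with $\mathbb Z_N$ at $\pm e_i$ and $e_i+e_j$ for $i<j$, where the $e_i$ are the unit vectors of $\mathbb R^p$. By the localization in Appendix A, on $\{\sup_t|X_t|\le K-1\}$ these statistics differ by $o_p(1)$ from those of Proposition C.1 for the truncated model.

Letting $K\to\infty$, with a diagonal choice of subsequences, gives part 1 and the convergence in part 2. The limit of $\mathbb Z_N(u)$ has mean one and $\mathbb E\mathbb Z_N(u)\le1$, so $\mathbb Z_N(u)$ is uniformly integrable. Restrict to events on which $(\Delta_N,I_N)$ is bounded, and use Fubini's theorem and dominated convergence. For every $M$,
$$\int_{|u|\le M}|\mathbb Z_N-\mathbb Z_N^0|\,du\xrightarrow{p}0.\tag{E.1}$$

The set $D_N(\Theta-\theta_0)$ has volume at most $N^C$. By Proposition D.1, for $M\ge u_0$,
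$$\mathbb E\Big[1_{G_N}\int_{|u|>M}\mathbb Z_N\,du\Big]\le\int_{|u|>M}e^{-|u|^2/C}\,du+N^Ce^{-1/(C\delta)}.\tag{E.2}$$
The last term tends to zero, since $\rho=O(1/\log N)$ and $\beta_0>1$ imply $\delta\log N\to0$.

Thus $\int\mathbb Z_N\,du$ is tight. By (E.1), every subsequential limit satisfies $\int e^{\Delta[u]-I[u,u]/2}\,du<\infty$ a.s. This forces $I$ to be positive definite and completes part 2.

The tails of $\mathbb Z_N^0$ are now negligible as well. From (E.1), (E.2) and Assumption 3,
$$\int\big|\mathbb Z_N(u)\pi(\theta_0+D_N^{-1}u)-\mathbb Z_N^0(u)\pi(\theta_0)\big|\,du\xrightarrow{p}0.$$
Since $(\int\mathbb Z_N^0\,du)^{-1}$ is tight, normalizing gives part 3.

For the quasi-posterior, repeat the argument under $\bar P^N_{\theta_0}$ and transfer the conclusion by (A.3). ∎

### E.2 Proof of Theorem 3.1

For fixed $\rho$ we have $\delta\asymp1$ and $s\asymp v_N^{-1}$. The hypothesis of part 1 therefore says that $D_N(\theta_N-\theta_0)\to0$. Proposition B.1, (A.3) and localization give the convergence in total variation.

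This holds for every such sequence. So there is a neighbourhood of $\theta_0$ in $\{\beta=\beta_0\}$ on which $\limsup_N\|P^N_\theta-P^N_{\theta_0}\|_{\rm TV}\le1/2$, which excludes consistent estimation. The lower bound for $\beta$ follows by the usual two-point argument.

For part 2, Lemma D.1 and localization give $C_2-2^{1/\beta_0}C_1=O_p(v_N)$, because $NL^{-\beta_0}=O(1)$. On $\{C_1\ge\chi v_N^2\}$ we therefore have $C_2/C_1=2^{1/\beta_0}+O_p(v_N^{-1})$, which gives the claim. ∎
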